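# The Cell Complexity of Partitioned Lyapunov Certificates for Robust Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stability can be certified by covering the uncertainty set with cells and giving each cell its own Lyapunov function. This paper determines how many cells are needed in the worst case. Consider a bounded family of $n\times n$ matrices that depends polynomially on $q$ parameters, and require a certified contraction rate within $\delta$ of the largest spectral radius. If $n\ge5$ or $q\le n(n-1)/2$, the worst-case number of possibly overlapping cells is $\delta^{-d(n,q)}$, up to a polylogarithmic factor, where

$$d(n,q)=\sum_{k=1}^{n-1}\min\{q,\ k(k+1)/2\}.$$

Quadratic and polyhedral certificates both attain this exponent, and no choice of cell shapes or contractive sets lowers it. Matrix zonotopes attain the lower bound when $q$ is at most about $n^2/8$. For $n\ge5$, certifying all Schur matrices with norm at most $3$ and margin $\delta$ has exponent $(n^3-n)/6$. The obstruction persists at a fixed margin: for $n\ge3$, some zonotopes of nilpotent matrices of bounded norm need $2^{\Theta(n\min\{q,n^2\})}$ cells.

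## I. Introduction

Domain-randomized (DR) linear quadratic regulator (LQR) design minimizes an average cost over sampled models [2]–[4], and the resulting gain may destabilize models that were never drawn. Modares [1] prevents this by dividing the uncertainty polytope into cells and imposing one polyhedral contraction condition per cell. An example in [1] is certified with four cells but not with one, and better decompositions are left as future work. Subdivision also underlies branch-and-bound stability analysis [5], region-dividing relaxations [6], and recent covering constructions for robust stabilization [7]. The basic question about such certificates is how much conservatism a given number of cells can remove, when both the cells and the Lyapunov functions are chosen optimally.

This paper answers the question in the worst case. If $n\ge5$ or $q\le n(n-1)/2$, every bounded polynomial family has a certificate of accuracy $\delta$ with $\delta^{-d(n,q)}$ cells, up to logarithms (Theorem 1). An explicit family needs a constant multiple of $\delta^{-d(n,q)}$ cells, whatever cells and contractive sets are used (Theorem 2). The exponent grows with the state dimension: one uncertain parameter already gives $n-1$. Exponentially many cells can be necessary even when every realization is deadbeat (Theorem 3). In contrast, nondegenerate families need only $O(1/\delta)$ cells (Proposition 1).

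The closest earlier estimate known to me follows from the classical rescaling of the Schur form. It gives the upper exponent $nq$ for affine families and is recalled as Lemma 1. Oishi [6] bounds the error of a region-dividing relaxation in terms of the cell radius. Epperlein and Wirth [8] prove pointwise Hölder continuity of the joint spectral radius, and Davies [9] studies approximate diagonalization of a single matrix. None of these determines the optimal number of cells.

Several ingredients are borrowed. Weighted boxes in nilpotent groups, and dimensions given by sums of weights, come from Carnot–Carathéodory geometry [10]. The entropy bound for semialgebraic sets is from [11]. Nilpotent pencils with no common triangular form are classical [12]. Lemma 2 adapts standard block diagonalization [13], and the first step of the lower bound is related to the Kreiss matrix theorem [14].

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $x_+=\max\{x,0\}$. The matrix units are $E_{ij}$, and $N=\sum_iE_{i,i+1}$ is the upper shift. Unless stated otherwise, $c$, $C$ and $O(\cdot)$ involve positive constants that depend only on the quantities $n,q,p,M$ defined below. Their values may change from line to line.

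## II. Problem Formulation

### A. Partitioned Certificates

Let $n\ge2$, $q\ge1$ and $M\ge1$. A *family* consists of a nonempty set $\mathcal P\subseteq\mathbb R^q$ and a polynomial map $A:\mathbb R^q\to\mathbb R^{n\times n}$ of degree at most $p$, with $\|A(\eta)\|\le M$ on $\mathcal P$. It is *zonotopic* if $A$ is affine and $\mathcal P=[-1,1]^q$. For a fixed gain, the closed loop of [1] is an affine family on a polytope. Set

$$\bar\rho:=\sup_{\eta\in\mathcal P}\rho(A(\eta)).$$

A *certificate of rate $\lambda$ with $L$ cells* consists of sets $\mathcal P_1,\dots,\mathcal P_L$ that cover $\mathcal P$, and compact convex sets $\mathcal X_\ell$ with $0\in\operatorname{int}\mathcal X_\ell$, such that

$$A(\eta)\mathcal X_\ell\subseteq\lambda\mathcal X_\ell\qquad\text{for all }\eta\in\mathcal P_\ell .\tag{1}$$

It is a *stability certificate* if $\lambda<1$.

Replacing $\mathcal X_\ell$ by $\mathcal X_\ell\cap(-\mathcal X_\ell)$ shows that (1) provides a norm in which every matrix of the cell has operator norm at most $\lambda$. Conversely, such a norm exists whenever the joint spectral radius of the cell is below $\lambda$ [15]. Lower bounds for (1) therefore apply to every cellwise test that bounds the joint spectral radius.

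Cells may overlap here. The cells of [1] have disjoint relative interiors, but the stability guarantee does not use that property.

### B. The Cell-Count Problem

**Problem 1:** Determine the worst-case growth, as $\delta\downarrow0$, of the least number of cells in a certificate of rate $\bar\rho+\delta$. □

The answer involves

$$d=d(n,q):=\sum_{k=1}^{n-1}\min\Big\{q,\binom{k+1}{2}\Big\}\tag{2}$$

and the condition

$$n\ge5\quad\text{or}\quad q\le\binom n2.\tag{H}$$

Note that $d(n,1)=n-1$, and that $d(n,q)=\binom{n+1}3=(n^3-n)/6$ for $q\ge\binom n2$.

**Motivating example:** For $\eta\in[-1,1]$, let

$$A(\eta)=(1-\delta)\begin{bmatrix}1&1&0\\-\eta&1&1\\0&\eta&1\end{bmatrix}.$$

Every eigenvalue of every realization equals $1-\delta$. Nevertheless, by Theorems 1 and 2, the smallest stability certificate has $\delta^{-2}$ cells, up to logarithms.

The following classical bound serves as a baseline.

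**Lemma 1.** *For $0<\delta\le1$, every affine family has a certificate of rate $\bar\rho+\delta$ with at most $\big(3(4M/\delta)^n\big)^{\min\{q,n^2\}}$ cells.*

*Proof.* Put $t=\delta/(4M)$. Conjugate the Schur form of a member $A_0$ by $\operatorname{diag}(t^i)$. The strictly upper triangular part then has norm at most $Mt/(1-t)\le\delta/2$. This basis has condition number $t^{1-n}$, so it certifies every member within distance $2Mt^n$ of $A_0$. By volume comparison, a maximal $2Mt^n$-separated subset of the family has at most $(1+2t^{-n})^{\min\{q,n^2\}}$ points. ∎

## III. Certificates with Few Cells

The upper bound follows from a statement about simultaneous approximate diagonalization, which needs no stability assumption.

**Theorem 1.** *Assume (H) and let $0<\delta\le1/3$. For every family there is a set $\mathcal T$ of invertible complex matrices, with*

$$|\mathcal T|\le C\,\delta^{-d(n,q)}\log^C(1/\delta),\tag{3}$$

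*that has the following property. For each $\eta\in\mathcal P$, some $T\in\mathcal T$ and some ordering $\mu$ of the eigenvalues of $A(\eta)$ satisfy*

$$\|T^{-1}A(\eta)T-\operatorname{diag}\mu\|\le\delta .$$

*Consequently, there is a certificate of rate $\bar\rho+\delta$ whose number of cells obeys (3). The sets $\mathcal X_\ell$ can be taken to be ellipsoids or polytopes. For an affine family on a polytope, the cells and the sets $\mathcal X_\ell$ can all be polytopes.*

*Without (H), the same statements hold with $d(n,q)+2$ in place of $d(n,q)$.*

The proof lowers the diagonalization error from $2M$ to $\delta$ in stages. The cost of each stage depends on how the eigenvalues cluster at the current error level.

### A. Frames and Eigenvalue Clusters

A *member* is a pair $(A,\mu)$, where $A=A(\eta)$ for some $\eta\in\mathbb R^q$, $\|A\|\le M$, and $\mu$ lists the eigenvalues of $A$ with multiplicity. The member has *type* $(\pi,r)$ if:

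- $\pi$ is an involution of $\{1,\dots,n\}$ with $\overline{\mu_i}=\mu_{\pi(i)}$;
- for $i\neq j$, $r_{ij}$ is the least integer power of two that is at least $\max\{|\mu_i-\mu_j|,\delta\}$.

Every member has a type, and there are at most $C\log^C(1/\delta)$ types. Fix one type from now on. Its members form a semialgebraic set of dimension at most $q$.

A *frame* is an invertible matrix $T$ whose columns satisfy $\overline{t_i}=t_{\pi(i)}$. It is *$s$-accurate* for $(A,\mu)$ if

$$\|T^{-1}AT-\operatorname{diag}\mu\|\le s .$$

Both $T^{-1}AT$ and $\operatorname{diag}\mu$ belong to the real algebra

$$\mathfrak M:=\{X\in\mathbb C^{n\times n}:\overline{X_{ij}}=X_{\pi(i)\pi(j)}\}.$$

Right multiplication by an invertible element of $\mathfrak M$ takes frames to frames.

Suppose that $s\ge\delta$, $\tau\le1/8$, and no $r_{ij}$ lies in $(s,s/\tau)$. The condition $r_{ij}\le s$ then defines an equivalence relation on the indices, by the triangle inequality. Its classes are called *clusters*, and $\pi$ permutes them.

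For a cluster $a$, let $\theta_a$ be the mean of its eigenvalues. Let $\Theta$ be block diagonal with blocks $\theta_aI$. For $a\ne b$, put $g_{ab}=\min_{i\in a,j\in b}r_{ij}$. The numbers $g_{ab}$ are the same for all members of the type, and

$$g_{ab}/4\le|\theta_a-\theta_b|\le2g_{ab},\qquad g_{ab}\ge s/\tau .\tag{4}$$

**Lemma 2.** *There is $\tau_0>0$ such that the following holds for $\tau\le\tau_0$. Fix a frame $T$. To each member for which $T$ is $s$-accurate, one can assign $B^\circ,\Omega\in\mathfrak M$ semialgebraically so that:*

*(a) $B^\circ$ is block diagonal, $B^\circ=\Theta+O(s)$, and its block $a$ has eigenvalues $(\mu_i)_{i\in a}$.*

*(b) $\Omega$ has zero diagonal blocks, and the matrix $\omega$ with blocks $\omega_{ab}=(g_{ab}/s)\Omega_{ab}$ and $\omega_{aa}=0$ is $O(1)$.*

*(c) If $\widehat\Omega$ and $\widehat\omega$ are assigned to any other such member, then*

$$(I+\widehat\Omega)^{-1}T^{-1}AT(I+\widehat\Omega)=B^\circ+s\big[\beta_{ab}(\widehat\omega-\omega)_{ab}\big]_{a\ne b}+O(s\tau),\tag{5}$$

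*where the scalars $\beta_{ab}$ satisfy $|\beta_{ab}|\le2$.*

*Proof.* See Appendix A.

### B. Anisotropic Covering

Different coordinates of a frame must be known to different precisions. The next lemma counts the resulting boxes. A semialgebraic set has *bounded complexity* if the number and degrees of its defining polynomials are bounded by constants.

Let $\mathfrak A=\bigoplus_{w\in\mathbb Z}\mathfrak A_w$ be a fixed finite-dimensional real unital algebra with $\mathfrak A_v\mathfrak A_w\subseteq\mathfrak A_{v+w}$. Write $x_w$ for the component of $x$ in $\mathfrak A_w$, and set

$$\nu_t:=\dim\bigoplus_{w\ge t}\mathfrak A_w .$$

**Lemma 3.** *Let $\mathcal G\subset\mathfrak A$ be semialgebraic, of bounded complexity and of dimension at most $q$. Suppose its elements and their inverses are $O(1)$. For every $\Lambda\ge1$ there is a subset $\widehat{\mathcal G}\subseteq\mathcal G$ with*

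$$|\widehat{\mathcal G}|\le C\Lambda^{\sum_{t\ge1}\min\{q,\nu_t\}}$$

*such that each $g\in\mathcal G$ has a representative $\hat g\in\widehat{\mathcal G}$ with*

$$\|(\hat g^{-1}g)_w\|+\|(g^{-1}\hat g)_w\|\le C\Lambda^{-w_+}\qquad\text{for all }w.$$

*Proof.* See Appendix B.

The grading used below comes from the clusters. Give the indices of a cluster of size $k$ the consecutive *levels*

$$h_i\in\{-\lfloor(k-1)/2\rfloor,\dots,\lfloor k/2\rfloor\},$$

and define

$$w_{ij}:=\begin{cases}h_i-h_j,&i,j\text{ in the same cluster},\\1+h_i-h_j,&\text{otherwise}.\end{cases}\tag{6}$$

The next lemma shows that, under (H), a single cluster is the most expensive case.

**Lemma 4.** *For any division of $\{1,\dots,n\}$ into clusters, let $\nu_t=\#\{(i,j):w_{ij}\ge t\}$. Then $\sum_{t\ge1}\min\{q,\nu_t\}$ is at most $d(n,q)$ under (H), and at most $d(n,q)+2$ in all cases.*

*Proof.* See Appendix C.

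### C. Refinement Across Scales

**Lemma 5.** *Assume (H). Let $s\ge\delta$, and consider all members of the fixed type for which a given frame $T$ is $s$-accurate. There are constants $\Lambda_0,C_1\ge1$ with the following properties.*

*(a) Suppose $\Lambda\ge\Lambda_0$ and no $r_{ij}$ lies in $(s\Lambda^{-n},s\Lambda^n)$. Then some set of at most $C\Lambda^{d}$ frames contains a $(C_1s/\Lambda)$-accurate frame for each of these members.*

*(b) With no condition on the $r_{ij}$, some set of at most $C$ frames contains an $(s/2)$-accurate frame for each of these members.*

*Without (H), the same holds with $d+2$ in place of $d$.*

*Proof.* See Appendix D.

*Proof of Theorem 1.* Assume (H); the other case is identical with $d+2$. Enlarge $\Lambda_0$ so that $\Lambda_0\ge4C_1^2$. Fix a type and start from one unitary frame, which is $2M$-accurate for all members. Let

$$\mathcal R=\{\log r_{ij}:i\neq j\}\cup\{\log\delta\}.$$

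At an accuracy $s>\delta$, set $\varrho=\operatorname{dist}(\log s,\mathcal R)$ and $\Lambda=e^{\varrho/n}$. If $\Lambda\ge\Lambda_0$, apply Lemma 5(a) to every current frame. Otherwise apply Lemma 5(b). In either case the new accuracy $s'$ satisfies

$$s'\ge\delta/2,\qquad\log(s/s')\ge c(1+\varrho),$$

and the number of frames is multiplied by at most $C(s/s')^d$. Stop once $s\le\delta$.

To count the stages, consider

$$\int_{\log(\delta/2)}^{\log(2M)}\frac{du}{1+\operatorname{dist}(u,\mathcal R)} .$$

Since $|\mathcal R|\le n^2$, this integral is $O(1+\log\log(1/\delta))$. Each stage accounts for at least $\log(1+c)$ of it, because $\operatorname{dist}(u,\mathcal R)\le\varrho+|u-\log s|$. Hence there are $O(1+\log\log(1/\delta))$ stages.

The factors $(s/s')^d$ telescope to at most $(4M/\delta)^d$. The constant factors multiply to at most $C\log^C(1/\delta)$. Summing over the types proves (3).

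For the certificate, use this result with $\delta/2$. Each $T$ defines a Euclidean norm $x\mapsto\|T^{-1}x\|$ on $\mathbb R^n$. In this norm, the matrices assigned to $T$ have operator norm at most $\bar\rho+\delta/2$. Its unit ball $\mathcal E$ therefore satisfies (1) with $\lambda=\bar\rho+\delta$. So does any polytope $\mathcal X$ with

$$\mathcal E\subseteq\mathcal X\subseteq\Big(1+\frac{\delta}{2M+1}\Big)\mathcal E.$$

Take $\{\eta\in\mathcal P:A(\eta)\mathcal X\subseteq\lambda\mathcal X\}$ as the cell. When $A$ is affine, this set is cut out of $\mathcal P$ by one linear inequality for each facet–vertex pair of $\mathcal X$. ∎

## IV. Lower Bounds

### A. Small Margin

Call $i-j$ the *depth* of the position $(i,j)$. Let $\mathcal S$ be a set of at most $q$ positions of positive depth. For $\eta\in[-1,1]^{\mathcal S}$, define

$$Z(\eta)=\frac1{3n}\sum_{(i,j)\in\mathcal S}\eta_{ij}E_{ij},\qquad A^\circ(\eta)=I+(I+Z)N(I+Z)^{-1}.\tag{7}$$

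Any remaining parameters are left unused. This family is polynomial of degree at most $n$, and all its eigenvalues equal $1$. Since $\|Z\|\le1/3$, it satisfies $\|A^\circ\|\le3$. Put

$$k_n:=\lfloor(n-1)/2\rfloor,\qquad q_n:=k_n(k_n+1)/2 .$$

**Theorem 2.** *Let $\mathcal S$ consist of the $\min\{q,\binom n2\}$ deepest positions, with ties broken arbitrarily. There are $c,\delta_0>0$, depending only on $n$, such that the following statements hold for $0<\delta\le\delta_0$.*

*(a) For every map $E$ with $\|E(\eta)\|\le\delta^n$, each certificate of rate $1+\delta$ for $A^\circ+E$ has at least $c\,\delta^{-d(n,q)}$ cells.*

*(b) If $q\le q_n$, the family $A^\circ$ is zonotopic.*

*(c) For all $n\ge3$ and all $q$, some choice of $\mathcal S$ gives a zonotopic family for which (a) holds with exponent $d(n,q)/2$.*

*Proof.* See Appendix E.

Under (H), Theorems 1 and 2 solve Problem 1 up to a polylogarithmic factor. They also solve it within the class of zonotopic families when $q\le q_n$, since (H) then holds automatically. In these cases, the best worst-case accuracy available from $L$ cells is $L^{-1/d(n,q)+o(1)}$.

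### B. Fixed Margin

The constants above depend on $n$. The next result has absolute constants and concerns families far from instability.

**Theorem 3.** *Let $n\ge3$, $m=\lfloor n/3\rfloor$ and $q'=\min\{q,m(m+1)/2\}$. There is a zonotopic family of nilpotent matrices of norm at most $6$ for which every stability certificate has at least $(4^m/m)^{q'}$ cells.*

*Consequently, among affine families with $\|A(\eta)\|\le6$ and $\bar\rho\le1/2$, the worst-case size of a smallest stability certificate is $2^{\Theta(n\min\{q,n^2\})}$.*

*Proof.* Assume $n=3m$; padding with zeros does not affect the argument. Let $S(\eta)$ be a symmetric $m\times m$ matrix in which $q'$ entries on or above the diagonal equal $\eta_1/m,\dots,\eta_{q'}/m$ and the others vanish. Then $\|S\|\le1$.

Using $3\times3$ matrix units, put $Z=E_{31}\otimes S$. Since $Z^2=ZNZ=0$, the matrix

$$A(\eta):=2(I+Z)N(I-Z)=2(N+ZN-NZ)$$

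is affine in $\eta$, nilpotent, and of norm at most $6$.

Let $\eta$ and $\eta'$ share a cell, and set $Y=S(\eta')-S(\eta)$. Conjugation by $I+Z(\eta)$ turns $A(\eta)^m$ and $A(\eta')^m$ into $F$ and $F+\Delta$, where

$$F=2^m(E_{12}+E_{23})\otimes I,\qquad\Delta=2^m(E_{32}-E_{21})\otimes Y.$$

In a common operator norm, $F$ and $F+\Delta$ have norm at most $1$. Hence $\Delta$ has norm at most $2$, and $\rho(F^2\Delta^2)\le4$. On the other hand,

$$F^2\Delta^2=-16^mE_{11}\otimes Y^2 .$$

Since $Y$ is symmetric, $\|Y\|\le2\cdot4^{-m}$. Each cell therefore has width at most $2m4^{-m}$ in each of the $q'$ coordinates. Comparing volumes gives the first claim.

The second claim follows from $4^m/m\ge2^m$ and from Lemma 1 with $M=6$ and $\delta=1/4$. ∎

## V. Consequences and Special Cases

### A. Certifying All Stable Matrices

**Corollary 1.** *Let $n\ge5$ and $M\ge3$. For small $\delta$, the smallest stability certificate for*

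$$\{A\in\mathbb R^{n\times n}:\|A\|\le M,\ \rho(A)\le1-\delta\}$$

*has between $c\,\delta^{-(n^3-n)/6}$ and $C\,\delta^{-(n^3-n)/6}\log^C(1/\delta)$ cells.*

*Proof.* For the upper bound, apply Theorem 1 with accuracy $\delta/2$, taking the $n^2$ entries as parameters. For the lower bound, the set contains $(1-\delta)A^\circ$ with $q=\binom n2$. A stability certificate for $(1-\delta)A^\circ$ is a certificate of rate $1+2\delta$ for $A^\circ$, so Theorem 2 applies. ∎

### B. Certified Domain-Randomized LQR

Problem 1 of [1] minimizes the expected LQR cost over gains $K$ whose closed loop $A_K(\eta)=A(\eta)+B(\eta)K$ has a partitioned stability certificate. Say that $K$ has *margin* $\delta$ if $\rho(A_K(\eta))\le1-\delta$ on $\mathcal P$.

**Corollary 2.** *Let $\delta$ be sufficiently small.*

*(a) Assume (H), and let the plant be affine on a polytope. Every gain with margin $\delta$ and $\|A_K(\eta)\|\le M$ has a polyhedral stability certificate with at most $C\delta^{-d}\log^C(1/\delta)$ polytopic cells. The cells may overlap and may depend on the gain.*

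*(b) Let $q\le q_n$ and $\gamma>1$. There are a fully actuated zonotopic plant and positive definite weights with the following properties. The gain $K=0$ has margin $\delta$. Under any design distribution, every gain certified with fewer than $c\,\delta^{-d}$ cells costs at least $\gamma$ times as much as $K=0$.*

*Proof.* Part (a) is Theorem 1 with accuracy $\delta/2$.

For (b), take $A=(1-\delta)A^\circ$ and $B=I$. Use the weights $Q=I$ and $R=r_0I$, unit process-noise covariance, and no measurement noise. The cost of $K=0$ is bounded on $\mathcal P$ independently of $r_0$.

If $\|K\|\le\delta^n$, apply Theorem 2 with $2\delta$ in place of $\delta$ and with $E=K/(1-\delta)$. It shows that $K$ needs at least $c\,\delta^{-d}$ cells. Any other stabilizing gain costs at least $r_0\delta^{2n}$, because the stationary state covariance is at least $I$. Choose $r_0$ large. ∎

### C. Nondegenerate Families

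The hard families have a defective dominant eigenvalue at every parameter value. When the worst realizations are isolated and nondegenerate, the exponent is at most one for all $n$ and $q$.

**Proposition 1.** *Let $\mathcal P$ be compact and $\bar\rho>0$. Suppose that $\rho(A(\eta))$ is maximized on a finite set $\mathcal P^\star$, and that for some $c_0>0$,*

$$\rho(A(\eta))\le\bar\rho-c_0\operatorname{dist}(\eta,\mathcal P^\star)^2\qquad\text{on }\mathcal P.$$

*Suppose also that, at each maximizer, the eigenvalues of modulus $\bar\rho$ are either one simple real eigenvalue or one simple conjugate pair. Then rate $\bar\rho+\delta$ can be certified with $O(1/\delta)$ cells. If only the real case occurs, $O(\log(1/\delta))$ cells suffice. The constants depend on the family.*

*Proof.* See Appendix F.

The motivating example of [1] falls under the real case.

**Remark 1.** The lower bounds require the contractive set to be constant on each cell. The family (7) has rate $1+\delta$ on the single moving polytope

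$$\mathcal X(\eta)=(I+Z(\eta))\operatorname{diag}(\delta^i)\,[-1,1]^n,$$

whose vertices are affine in $\eta$. A parameter-dependent certificate, in the spirit of [16], thus replaces $c\,\delta^{-d}$ cells by one for this family.

## VI. Conclusion

For bounded polynomial families with $n\ge5$ or $q\le\binom n2$, the worst-case cell count of a partitioned Lyapunov certificate has exponent exactly $d(n,q)$. Neither adaptive cells nor richer contractive sets improve it. Zonotopic families attain this exponent for $q\le q_n$, and they can require exponentially many cells at a fixed margin.

Three points remain open. When (H) fails, the exponent is located only between $d$ and $d+2$. For zonotopic families with $n\ge3$ and $q>q_n$, Theorem 2 guarantees only $d/2$. Finally, the upper bound is proved for overlapping convex cells, and not for convex cells with disjoint interiors.

## Appendix A: Proof of Lemma 2

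Write $B=T^{-1}AT=\Theta+E$, so that $\|E\|\le2s$. We seek $\Omega$ with zero diagonal blocks and a block diagonal $F$ such that

$$B(I+\Omega)=(I+\Omega)(\Theta+F).\tag{8}$$

The diagonal blocks of (8) say that $F$ is the block diagonal part of $E+E\Omega$. The other blocks say that

$$\Omega_{ab}=\frac{(\Omega F-E-E\Omega)_{ab}}{\theta_a-\theta_b}.\tag{9}$$

On the ball $\|\Omega\|\le1/2$, the right side of (9) has norm $O(\tau)$ and Lipschitz constant $O(\tau)$, by (4). It also preserves $\mathfrak M$. For small $\tau_0$ it therefore has a unique fixed point in this ball. The fixed point lies in $\mathfrak M$, and by uniqueness it is a semialgebraic function of the member. Equations (4) and (9) give $\|\Omega_{ab}\|\le Cs/g_{ab}$, which proves (b).

Set $B^\circ=\Theta+F$. This matrix is similar to $A$, and the eigenvalues of its block $a$ lie within $Cs$ of $\theta_a$. For small $\tau_0$, (4) shows that the $\mu_i$ in this disc are exactly those with $i\in a$. This proves (a).

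For (c), put $\Delta=\widehat\Omega-\Omega=O(\tau)$. By (8),

$$B(I+\widehat\Omega)-(I+\widehat\Omega)B^\circ=B\Delta-\Delta B^\circ=\Theta\Delta-\Delta\Theta+O(s\tau).$$

Block $(a,b)$ of $\Theta\Delta-\Delta\Theta$ equals $s\beta_{ab}(\widehat\omega-\omega)_{ab}$, where $\beta_{ab}=(\theta_a-\theta_b)/g_{ab}$. In particular, this commutator is $O(s)$. Multiplying on the left by $(I+\widehat\Omega)^{-1}=I+O(\tau)$ gives (5). ∎

## Appendix B: Proof of Lemma 3

Two standard facts are used here and in Appendix D.

**(F1)** Semialgebraic maps send semialgebraic sets to semialgebraic sets and do not increase dimension. A semialgebraic relation with nonempty fibers has a semialgebraic selection. These operations preserve bounded complexity, uniformly in the real coefficients, as one sees by treating the coefficients as additional variables [17].

**(F2)** Consider a semialgebraic set of bounded complexity and dimension at most $k$, contained in a ball of radius $R$. For $0<\varepsilon\le R$, it can be covered by $C(R/\varepsilon)^k$ balls of radius $\varepsilon$ [11, Ch. 5].

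*Reduction to a unipotent group.* The multiplication map $(1+\mathfrak A_{>0})\times\mathfrak A_{\le0}\to\mathfrak A$ has an invertible derivative at $(1,1)$. Cover $\mathcal G$ by $O(1)$ small balls with centers $g_0\in\mathcal G$, and treat each ball separately. On such a ball there is a semialgebraic factorization

$$g_0^{-1}g=ub,\qquad u\in1+\mathfrak A_{>0},\quad b\in\mathfrak A_{\le0},$$

with $u$ and $b$ close to $1$. Let $\mathcal U$ be the set of first factors. By (F1), it has bounded complexity and dimension at most $q$.

*Refinement by degree.* Call $x\in\mathfrak A_{\ge0}$ *$t$-small* if $\|x_w\|\le C\Lambda^{-\min\{w,t\}}$ for all $w\ge0$. Products of $t$-small elements are $t$-small, with a larger constant. By the finite Neumann series, so are the inverses of $t$-small elements of $1+\mathfrak A_{>0}$.

We construct sets $\mathcal U_t\subseteq\mathcal U$ with

$$|\mathcal U_t|\le C\Lambda^{\sum_{j=1}^t\min\{q,\nu_j\}},$$

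such that each $u\in\mathcal U$ has some $\hat u\in\mathcal U_t$ for which $\hat u^{-1}u$ is $t$-small. For $t=0$, a single element suffices.

Suppose $\mathcal U_{t-1}$ is given, and fix $\hat u\in\mathcal U_{t-1}$. Consider all $(t-1)$-small elements $x=\hat u^{-1}u$ with $u\in\mathcal U$. Their projections onto $\mathfrak A_{\ge t}$ form a semialgebraic set of bounded complexity and dimension at most $\min\{q,\nu_t\}$. This set lies in a ball of radius $C\Lambda^{1-t}$. By (F2), it is covered by $C\Lambda^{\min\{q,\nu_t\}}$ balls of radius $\Lambda^{-t}$. For each ball that is met, choose one $x'=\hat u^{-1}u'$ projecting into it, and put $u'$ in $\mathcal U_t$.

If $x$ and $x'$ project into the same ball, then $x-x'$ is $t$-small and has no component of degree zero. Also, $x'^{-1}$ is $(t-1)$-small. For $v\ge0$ and $w\ge1$,

$$\min\{v,t-1\}+\min\{w,t\}\ge\min\{v+w,t\}.$$

It follows that $u'^{-1}u=1+x'^{-1}(x-x')$ is $t$-small. This completes the induction.

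*Conclusion.* Take $t$ equal to the largest degree in $\mathfrak A$. For each $\hat u\in\mathcal U_t$, choose one $\hat g=g_0\hat u\hat b\in\mathcal G$. Then

$$\hat g^{-1}g=\hat b^{-1}(\hat u^{-1}u)\,b .$$

The outer factors and their inverses are bounded and have only nonpositive degrees. Both required estimates follow. ∎

## Appendix C: Proof of Lemma 4

*A bound for $t\ge2$.* Form a graph on the indices. Join two indices if they have consecutive levels in one cluster, or equal levels in different clusters. The graph is connected, since every cluster contains level $0$. If $w_{ij}\ge t\ge2$, then $h_i>h_j$, and the graph distance between $i$ and $j$ is at least $t$.

A connected graph on $n$ vertices has at most $\sum_{m\le n}(m-t)_+$ unordered pairs at distance at least $t$. Indeed, any vertex has at most $(n-t)_+$ vertices at such a distance. Delete a vertex whose removal keeps the graph connected. No remaining distance decreases, so the claim follows by induction. Thus

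$$\nu_t\le\binom{n-t+1}{2}\quad(2\le t<n),\qquad\nu_t=0\quad(t\ge n).$$

If $q\le\binom n2$, then also $\min\{q,\nu_1\}\le q=\min\{q,\binom n2\}$. Summing over $t$ proves the lemma in this case.

*The total weight.* If $q>\binom n2$, then $d=\binom{n+1}3$, and it suffices to bound

$$W:=\sum_{t\ge1}\nu_t=\sum_{i,j}(w_{ij})_+ .$$

Consider an unordered pair with level difference $x\ge0$. Within one cluster it contributes $x$ to $W$. Across clusters it contributes $1+x$ if $x\ge1$, and $2$ if $x=0$. This gives the following values.

| $n$ | Cluster sizes and $W$ | $\binom{n+1}3$ |
|---|---|---|
| 2 | (2): 1; (1,1): 2 | 1 |
| 3 | (3): 4; (2,1): 5; (1,1,1): 6 | 4 |
| 4 | (4), (3,1), (2,2): 10; (2,1,1): 11; (1,1,1,1): 12 | 10 |
| 5 | (3,2), (3,1,1), (2,2,1): 18; (4,1), (2,1,1,1): 19; (5), (1,1,1,1,1): 20 | 20 |

The table settles $n\le5$. For $n\ge6$ we use induction. A single cluster gives $W=\binom{n+1}3$.

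Otherwise, let $k$ be the size of a smallest cluster, and let $m_1,\dots,m_r$ be the other sizes. Delete an end index of the smallest cluster so that its remaining levels are those prescribed for size $k-1$. The deleted level occurs in every other cluster. Hence the deletion lowers $W$ by at most

$$\binom k2+\sum_{a=1}^r\Big[\binom{m_a}2+m_a+1\Big].\tag{10}$$

Since $\binom{n+1}3-\binom n3=\binom n2$, it remains to show that the decrease is at most

$$\binom n2=\binom k2+\sum_{a=1}^r\Big[\binom{m_a}2+km_a\Big]+\sum_{a<b}m_am_b .$$

There are three cases.

- If $k\ge2$, then $km_a\ge m_a+1$.
- If $k=1$ and $r\ge2$, then $\sum_{a<b}m_am_b\ge r$.
- If $k=r=1$, the deleted level $0$ is interior to the other cluster. The sum of the level differences is then at most $\binom{m_1}2-1$, which improves (10) by the required unit. ∎

## Appendix D: Proof of Lemma 5

### Part (a)

Apply Lemma 2 with $\tau=\Lambda^{-n}$, which is allowed for large $\Lambda_0$. The eigenvalues within a cluster differ by at most $s\Lambda^{-n}$. It therefore suffices to find frames $T'$ with $T'^{-1}AT'=\Theta+O(s/\Lambda)$.

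*Coordinates.* In each cluster fixed by $\pi$, replace every conjugate pair of columns $t,\bar t$ of $T$ by $\sqrt2\operatorname{Re}t$ and $\sqrt2\operatorname{Im}t$. This is a fixed unitary change of coordinates that preserves $\Theta$, and we undo it at the end. We may thus assume that $\pi$ fixes every index of such a cluster. Order the other clusters so that $\pi$ preserves the order of their indices.

Assign the levels $h_i$ in increasing order within each cluster, and put

$$D=\operatorname{diag}(\Lambda^{-h_i})\in\mathfrak M.$$

The map $X\mapsto D^{-1}XD$ multiplies entry $(i,j)$ by $\Lambda^{h_i-h_j}$. This factor is at most $\Lambda^{n-1}$.

*Triangular form.* For each member there is a block diagonal unitary $U\in\mathfrak M$ such that

$$U^*B^\circ U=\Theta+sN'+O(s\Lambda^{-n}),\tag{11}$$

where $N'=O(1)$ is block diagonal with strictly upper triangular blocks.

To see this, first consider two clusters exchanged by $\pi$. Use the complex Schur form on one and its conjugate on the other. On a cluster fixed by $\pi$, use the real Schur form. Each of its $2\times2$ diagonal blocks can be rotated to have equal diagonal entries. The two off-diagonal entries then have product $-(\operatorname{Im}\mu_i)^2$. After swapping the two basis vectors if necessary, the lower entry has modulus at most $|\operatorname{Im}\mu_i|\le s\Lambda^{-n}$. This proves (11). By (F1), $U$ can be selected semialgebraically.

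*Covering.* Let $\epsilon$ be a central symbol with $\epsilon^2=0$. Let $\mathfrak A$ be the algebra of elements $X+\epsilon Y$, where $X\in\mathfrak M$ is block diagonal and $Y\in\mathfrak M$ has zero diagonal blocks. Assign entry $(i,j)$ the degree $w_{ij}$ from (6). This defines a grading, with $\epsilon$ accounting for the extra unit of degree.

The involution $\pi$ preserves degrees. Hence the real dimension of $\mathfrak A_{\ge t}$ equals the number of positions with $w_{ij}\ge t$.

Associate with each member the element $g=(I+\epsilon\omega)U\in\mathfrak A$. By Lemma 2 and (F1), these elements satisfy the hypotheses of Lemma 3. Lemmas 3 and 4 give at most $C\Lambda^d$ representatives $\hat g=(I+\epsilon\widehat\omega)\widehat U$. Now

$$\hat g^{-1}g=\widehat U^*U+\epsilon\,\widehat U^*(\omega-\widehat\omega)U.$$

With $G:=D^{-1}\widehat U^*UD$, the estimates of Lemma 3 give

$$G=O(1),\qquad G^{-1}=O(1),\qquad D^{-1}\widehat U^*(\omega-\widehat\omega)UD=O(1/\Lambda).\tag{12}$$

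*Accuracy.* For each representative, take $T'=T(I+\widehat\Omega)\widehat UD$. Conjugate the three terms of (5) by $\widehat UD$.

- The first term becomes $GD^{-1}(U^*B^\circ U)DG^{-1}$. We have $D^{-1}N'D=O(1/\Lambda)$, and $G$ commutes with $\Theta$. By (11) and (12), this term is $\Theta+O(s/\Lambda)$.
- The second term is obtained from $sD^{-1}\widehat U^*(\widehat\omega-\omega)UD\,G^{-1}$ by multiplying its blocks by the scalars $\beta_{ab}$. By (12), it is $O(s/\Lambda)$.
- The third term is $O(s\tau\Lambda^{n-1})=O(s/\Lambda)$.

This proves (a).

### Part (b)

We choose constants $1=\alpha_1<\alpha_2<\dots<\alpha_{n^2}$ recursively, as specified below. At least one interval $(\alpha_js,\alpha_{j+1}s)$ contains no $r_{ik}$. For this $j$, apply Lemma 2 at accuracy $s'=\alpha_js$, with $\tau=\alpha_j/\alpha_{j+1}$. Put $\varepsilon=1/(6\alpha_j)$.

Consider the pair

$$(X,X_0)=\big((B^\circ-\Theta)/s',\ (\operatorname{diag}\mu-\Theta)/s'\big).$$

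Both matrices are $O(1)$ and lie in $\mathfrak M$. The first is block diagonal, the second is diagonal, and corresponding blocks have the same characteristic polynomial. The set of all pairs with these properties is compact.

For each such pair there is an invertible block diagonal $\Gamma\in\mathfrak M$ with

$$\|\Gamma^{-1}X\Gamma-X_0\|<\varepsilon .$$

Indeed, over either $\mathbb R$ or $\mathbb C$, rescaling a Jordan basis brings a matrix arbitrarily close to its semisimple part. Moreover, semisimple matrices with the same characteristic polynomial are similar over the same field. Apply this over $\mathbb R$ to the clusters fixed by $\pi$, and over $\mathbb C$ to one cluster of each exchanged pair.

The displayed inequality is an open condition, so finitely many matrices $\Gamma$ suffice. Their number and their largest condition number $\kappa$ are bounded in terms of $n$ and $\alpha_j$ only.

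Choose $\alpha_{j+1}$ so large that $\tau\le\tau_0$ and the last term of (5), at accuracy $s'$, has norm at most $\varepsilon s'/\kappa$. Next, choose a finite net of the bounded matrices $\omega$, fine enough that the middle term of (5) also has norm at most $\varepsilon s'/\kappa$.

There are $O(1)$ frames of the form $T(I+\widehat\Omega)\Gamma$. Since $\Gamma$ commutes with $\Theta$, each member has one of them with error at most $3\varepsilon s'=s/2$. ∎

## Appendix E: Proof of Theorem 2

We prove a more general bound. Suppose that $\mathcal Z=\operatorname{span}\{E_{ij}:(i,j)\in\mathcal S\}$ is closed under multiplication. We show that (a) holds with exponent

$$d_{\mathcal S}=\sum_{(i,j)\in\mathcal S}(i-j).$$

All constants in this appendix depend only on $n$, and $\delta$ is small.

**Step 1: Bounded powers force a small increment.** Suppose that a matrix $F$ satisfies

$$\rho(F)\le C\delta,\qquad\|(I+F)^k\|\le\sqrt n\,(1+\delta)^k\quad(k\ge0).\tag{13}$$

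We claim that $\|F\|=O(\delta)$.

Otherwise, there is a sequence of such pairs $(F,\delta)$ with $\phi=\|F\|$ and $\delta/\phi\to0$. The case $k=1$ shows that $\phi$ is bounded. Along a subsequence, $\phi\to\phi_\infty$ and $F/\phi\to F_\infty$. The matrix $F_\infty$ has norm one and is nilpotent.

If $\phi_\infty>0$, then (13) bounds all powers of $I+\phi_\infty F_\infty$ by $\sqrt n$. If $\phi_\infty=0$, taking $k=\lfloor t/\phi\rfloor$ gives $\|e^{tF_\infty}\|\le\sqrt n$ for all $t\ge0$. In both cases a nonconstant matrix polynomial stays bounded as its argument tends to infinity. This is impossible, which proves the claim.

**Step 2: A cell determines a nearly triangular basis.** Fix a cell. By John's theorem, its common norm is within a factor $\sqrt n$ of a Euclidean norm. Write this norm as $\|\Sigma^{-1}V^\top x\|$, with $V$ orthogonal and $\Sigma=\operatorname{diag}(\sigma_i)$, where $\sigma_1\ge\dots\ge\sigma_n>0$.

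For $\eta$ in the cell, put

$$g=I+Z(\eta),\qquad\widetilde N=V^\top gNg^{-1}V,\qquad\widetilde F=\widetilde N+V^\top E(\eta)V .$$

Conjugating $\widetilde F$ by $V^\top g\operatorname{diag}(\delta^i)$ gives a matrix of norm $O(\delta)$, because $\|E(\eta)\|\le\delta^n$. Hence $\rho(\widetilde F)=O(\delta)$, and $\Sigma^{-1}\widetilde F\Sigma$ satisfies (13). By Step 1,

$$|\widetilde F_{ij}|\le C\delta\,\sigma_i/\sigma_j .\tag{14}$$

In particular, the bounded matrix $\widetilde F$ is within $O(\delta)$ of its strictly upper triangular part. Therefore

$$\widetilde N^{\,n-1}=\Big(\prod_{i<n}\widetilde F_{i,i+1}\Big)E_{1n}+O(\delta).$$

The left side has norm at least $1/2$, since $g$ has condition number at most $2$. It follows that

$$|\widetilde F_{i,i+1}|\ge c\quad(i<n),\qquad\|\widetilde N^{\,n-1}e_n\|\ge c .\tag{15}$$

Together, (14) and (15) give $\sigma_{i+1}/\sigma_i\le C\delta$. Substitute this into (14), and use $\|E(\eta)\|\le\delta^n$ once more, to obtain

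$$|\widetilde N_{ij}|\le C\delta^{1+i-j}\qquad\text{for all }i,j.\tag{16}$$

For $i<j$, this bound follows simply from boundedness.

**Step 3: The basis determines the parameter.** Call a matrix $X$ *$\delta$-triangular* if $|X_{ij}|\le C\delta^{(i-j)_+}$. This property is preserved by products. By the Cayley–Hamilton theorem, it is also preserved by inversion when $|\det X|\ge c$.

From (16), $|(\widetilde N^k)_{ij}|\le C\delta^{k+i-j}$ for $k<n$. Hence the bounded matrix

$$\Gamma=[\widetilde N^{\,n-1}e_n,\ \dots,\ \widetilde Ne_n,\ e_n]$$

is $\delta$-triangular. Moreover, $\widetilde N\Gamma=\Gamma N$. The bounded matrix $H=g^{-1}V\Gamma$ therefore commutes with $N$, so it is upper triangular Toeplitz. By (15), its first column has norm at least $c$, and thus $|\det H|\ge c$.

It follows that $V^\top g=\Gamma H^{-1}$ is $\delta$-triangular. The matrix $V$ is common to the whole cell. For any other point $\eta'$ of the cell, with $g'=I+Z(\eta')$, the matrix

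$$g^{-1}g'=(V^\top g)^{-1}(V^\top g')$$

is therefore $\delta$-triangular.

**Step 4: Volume.** Since $I+\mathcal Z$ is a group, $g^{-1}g'=I+Y$ with $Y\in\mathcal Z$ and $|Y_{ij}|\le C\delta^{i-j}$. Thus

$$Z(\eta')=Z(\eta)+gY.$$

The linear map $Y\mapsto gY$ on $\mathcal Z$ is unipotent, so it preserves volume. In the coordinates indexed by $\mathcal S$, the cell is therefore contained in a parallelepiped of volume $O(\delta^{d_{\mathcal S}})$. At least $c\,\delta^{-d_{\mathcal S}}$ cells are needed to cover the cube.

**Step 5: Choice of positions.** For (a), let $\mathcal S$ consist of the deepest positions. A nonzero product of two selected matrix units is strictly deeper than either factor, so its position is selected too. Thus $\mathcal Z$ is closed under multiplication. Exactly $\binom{n-t+1}2$ positions have depth at least $t$. Hence

$$d_{\mathcal S}=\sum_{t=1}^{n-1}\min\Big\{q,\binom{n-t+1}2\Big\}=d(n,q).$$

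For (b) and (c), consider the rectangle of positions with $i\ge k_n+2$ and $j\le k_n$. If $\mathcal S$ lies in this rectangle, then $\mathcal Z\mathcal Z=\mathcal ZN\mathcal Z=\{0\}$, and

$$A^\circ=I+N+ZN-NZ$$

is affine. The $q_n$ deepest positions are those of depth at least $n-k_n$. They lie in the rectangle, which proves (b).

The rectangle has $\lfloor(n-1)^2/4\rfloor$ positions, and their mean depth is $(n+1)/2$. Selecting its deepest positions gives

$$d_{\mathcal S}\ge\frac{n+1}2\min\Big\{q,\Big\lfloor\frac{(n-1)^2}4\Big\rfloor\Big\}.$$

For $n\ge3$, we have $\lfloor(n-1)^2/4\rfloor\ge n(n-1)/6$. Also, $d(n,q)\le\min\{(n-1)q,\ (n^3-n)/6\}$. Hence $d_{\mathcal S}\ge d(n,q)/2$, which proves (c). ∎

## Appendix F: Proof of Proposition 1

Outside small fixed neighborhoods of the maximizers, the spectral radius stays strictly below $\bar\rho$. By compactness, a number of cells independent of $\delta$ covers that region.

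Split the neighborhood of a maximizer $\eta^\star$ into dyadic shells $r/2\le\|\eta-\eta^\star\|\le r$ and an innermost ball whose radius $r$ lies in $[\sqrt\delta,2\sqrt\delta]$. On each piece,

$$\bar\rho+\delta-\rho(A(\eta))\ge cr^2 .\tag{17}$$

Cover the piece by $O(\kappa^{-q})$ balls of radius $\varepsilon=\kappa r$, where $\kappa$ is a small constant.

At the center of such a ball, split off the dominant invariant subspace of dimension one or two. By continuity of the spectral projector, this can be done in a real basis of uniformly bounded condition number. The basis can be chosen so that, throughout the ball,

$$A(\eta)=\begin{bmatrix}A_{11}(\eta)&O(\varepsilon)\\O(\varepsilon)&A_{22}(\eta)\end{bmatrix},\qquad\|A_{22}(\eta)\|\le\rho(A_{11}(\eta))-c .$$

Off-diagonal blocks do not move a simple eigenvalue of a block diagonal matrix to first order. Thus $\rho(A_{11})=\rho(A)+O(\varepsilon^2)$. The gap between the two blocks also gives $\|A\|\le\|A_{11}\|+O(\varepsilon^2)$ in this basis. That bound remains valid after any change of basis within the first block that is bounded and has a bounded inverse.

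If $A_{11}$ is scalar, one norm on the ball achieves $\|A(\eta)\|\le\rho(A(\eta))+O(\varepsilon^2)$.

If $A_{11}$ has a nonreal pair of eigenvalues, there is a unique $P\succ0$ with $\det P=1$ and $A_{11}^\top PA_{11}=\rho(A_{11})^2P$. This matrix depends smoothly on $A_{11}$ and belongs to a two-dimensional manifold. It varies by $O(\varepsilon)$ on the ball. An $\varepsilon^2$-net of its values has $O(\varepsilon^{-2})$ points. For each $\eta$ in the ball, one of the corresponding norms achieves $\|A(\eta)\|\le\rho(A(\eta))+O(\varepsilon^2)$.

Choose $\kappa$ so small that these errors are below the slack in (17). Each piece then needs $O(1)$ cells in the real case and $O(r^{-2})$ cells in the complex case. Summing over dyadic $r\ge\sqrt\delta$ proves both claims. ∎
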